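\documentclass[12pt]{article}
\usepackage{geometry,amsmath,amssymb,amsthm,bm,natbib}

\newcommand{\bW}{\mathbf{W}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bzero}{\mathbf{0}}
\newcommand{\bepsilon}{\bm{\epsilon}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\rank}{rank}
\newtheorem{thm}{Theorem}

\title{Identifiability of Probabilistic JIVE by Row Reduction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Latent variable models for data integration separate the variation that
datasets share from the variation specific to each. For the ProJIVE model
with two datasets and isotropic noise, Murden, Tian, Qiu, and Risk
characterized all parameter values that produce the same density. We give
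a simpler proof of their theorem. Row reduction of the loadings supplies a
null vector and a left inverse, and multiplying the covariance equations
by these gives the result. The argument needs no eigenvalues and no
comparison of column spaces. It produces a formula for the transformation
between equivalent joint loadings, and it does not presuppose that the two
parameter values have the same number of components.
\end{abstract}

\section{Introduction}

When several kinds of measurements are taken on one group of subjects, a
basic question is which sources of variation they have in common. Models
for this question go back to inter-battery factor analysis
\citep{Tucker1958,Browne1979}. Joint and Individual Variation Explained
(JIVE) addresses it with a low-rank decomposition of the data matrices
\citep{Lock2013}. \citet{Murden2026} introduced a Gaussian version,
ProJIVE, modeled on probabilistic PCA \citep{Tipping1999}. Their Theorem~1
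describes exactly when two sets of ProJIVE parameters give the same
distribution.

Identifiability has been studied for several neighboring models.
\citet{Li2017} give sufficient conditions for an integrated factor model
with covariates. \citet{Bouhaddani2018} identify probabilistic partial
least squares up to signs under orthogonality and ordering constraints.
\citet{Stanton2024} obtain generic identifiability of multi-channel factor
analysis with diagonal noise. These results give conditions for
uniqueness, whereas the ProJIVE theorem also lists the alternatives when
uniqueness fails. The only proof of it that we know is the original one,
which its authors base on \citet{Browne1979}.

This note proves the theorem from two identities, each obtained by one
multiplication of a covariance equation on both sides.
Section~\ref{sec:methods} recalls the model, compares the argument with
earlier ones, and states the theorem. Section~\ref{sec:discussion}
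discusses its scope. The complete proof is in Appendix~\ref{app:proof}.

\section{Methods}\label{sec:methods}

\subsection{The ProJIVE model}

For $k=1,2$, a subject's features $\bx_k\in\mathbb{R}^{p_k}$ follow
\begin{equation}\label{eq:model}
\begin{gathered}
\bx_k=\bW_{Jk}\bz+\bW_{Ik}\bb_k+\bepsilon_k,\\
\rank(\bW_{Jk})=r_J,\qquad \rank(\bW_k)<p_k,\qquad
\text{where }\bW_k=[\bW_{Jk},\bW_{Ik}].
\end{gathered}
\end{equation}
The joint scores $\bz\in\mathbb{R}^{r_J}$ and individual scores
$\bb_k\in\mathbb{R}^{r_{Ik}}$ are standard normal, the noise is
$\bepsilon_k\sim N(\bzero,\sigma_k^2\bI)$ with $\sigma_k^2>0$, and these
five vectors are independent. Write
$\Phi=\{\bW_{Jk},\bW_{Ik},\sigma_k^2:k=1,2\}$. The density $f_\Phi$ of
$(\bx_1,\bx_2)$ is centered normal, with
\begin{equation}\label{eq:cov}
\Cov(\bx_k)=\bW_k\bW_k^\top+\sigma_k^2\bI,\qquad
\Cov(\bx_1,\bx_2)=\bW_{J1}\bW_{J2}^\top .
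\end{equation}
The columns of $\bW_k$ may be linearly dependent.

\subsection{Connections with previous arguments}

\citet{Murden2026} recover the noise variances from spectral
decompositions of $\Cov(\bx_1)$ and $\Cov(\bx_2)$. For the joint loadings,
they compute the rank of the cross-covariance and deduce that two
competing loading matrices are bases of its column space. They repeat this
for its transpose, and then relate the two resulting changes of basis by
cancellation.

We replace these steps by the computation of two moments. Row reduction of
$\bW_k$ gives a unit vector $\bv_k$ with $\bv_k^\top\bW_k=\bzero$ and a
matrix $\bL_k$ with $\bL_k\bW_{Jk}=\bI$. Under $\Phi$, the variable
$\bv_k^\top\bx_k$ has variance $\sigma_k^2$, and
$\Cov(\bL_1\bx_1,\bL_2\bx_2)=\bI$. Evaluating the same moments under a
competing parameter value gives display \eqref{eq:key} of the appendix.
There the two transformations are defined by a formula and appear at once
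as inverse transposes. No separate argument is needed for their existence,
their invertibility, or the relation between them.

Both devices are classical. Looking in a direction orthogonal to the
loadings is a standard way to isolate isotropic noise; compare
\citet{Tipping1999} and \citet{Bouhaddani2018}. One-sided inverses are a
standard tool for full-rank factorizations; see \citet{Piziak1999}. No
result of these papers, or of \citet{Murden2026}, is used in the proof.

\subsection{Model identifiability}

The notation $\mathbf{A}\succeq0$ means that $\mathbf{A}$ is positive
semidefinite, and a star marks quantities belonging to a second parameter
value $\Phi^*$.

\begin{thm}[\citealp{Murden2026}]\label{thm:main}
Let $\Phi$ and $\Phi^*$ satisfy \eqref{eq:model}, possibly with different
numbers of joint and individual components. Then $f_\Phi=f_{\Phi^*}$ if
and only if the following hold.
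\begin{enumerate}
\item $\sigma_k^{*2}=\sigma_k^2$ for $k=1,2$.
\item There is a nonsingular $r_J\times r_J$ matrix $\bT_1$ such that,
with $\bT_2=(\bT_1^{-1})^\top$ and for $k=1,2$,
\[
\bW_{Jk}^*=\bW_{Jk}\bT_k,\qquad
\bW_{Ik}\bW_{Ik}^\top+\bW_{Jk}(\bI-\bT_k\bT_k^\top)\bW_{Jk}^\top\succeq0 .
\]
\item For these matrices and $k=1,2$,
\[
\bW_{Ik}^*\bW_{Ik}^{*\top}
=\bW_{Ik}\bW_{Ik}^\top+\bW_{Jk}(\bI-\bT_k\bT_k^\top)\bW_{Jk}^\top .
\]
\end{enumerate}
\end{thm}

Appendix~\ref{app:proof} contains the proof. By item~1, the density
determines the noise variances. By item~2, it determines $r_J$, and it
determines the joint loadings up to the transformations $\bT_k$. Item~3
records the covariance that these transformations move between the joint
and individual parts. The proof also shows that $\bT_k=\bL_k\bW_{Jk}^*$
for any left inverse $\bL_k$ of $\bW_{Jk}$. In particular, $\bT_k$ is the
coefficient matrix in the least squares regression of $\bW_{Jk}^*$ on
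$\bW_{Jk}$.

\section{Discussion}\label{sec:discussion}

The original proof of Theorem~\ref{thm:main} is already short. The present
one has fewer steps and needs only Gaussian elimination and matrix
multiplication. It also shows what the two rank assumptions do: one puts
an identity block at the top of the echelon form of $\bW_k$, and the other
puts a zero row at the bottom.

Because the formula for $\bT_k$ involves only dataset $k$, the proof
carries over to $K\ge3$ datasets satisfying \eqref{eq:model}. If
$f_\Phi=f_{\Phi^*}$, applying it to each pair gives $\bT_k\bT_l^\top=\bI$
for all $k\ne l$. For distinct $k,l,m$ we then have
$\bT_k=(\bT_m^{-1})^\top=\bT_l$. Hence all the $\bT_k$ equal one
orthogonal matrix, and item~3 becomes
$\bW_{Ik}^*\bW_{Ik}^{*\top}=\bW_{Ik}\bW_{Ik}^\top$. The use of a third
group of variables to obtain uniqueness is familiar from factor analysis
\citep{Anderson1956}.

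Like the original, our argument needs isotropy to identify the noise. It
does not address identifiability of a general diagonal noise covariance.

\appendix

\section{Proof of Theorem \ref{thm:main}}\label{app:proof}

\begin{proof}
Throughout, $k=1,2$. Centered normal densities agree exactly when their
covariances do, so by \eqref{eq:cov}, $f_\Phi=f_{\Phi^*}$ is equivalent to
\begin{align}
\bW_k\bW_k^\top+\sigma_k^2\bI
  &=\bW_k^*\bW_k^{*\top}+\sigma_k^{*2}\bI,\label{eq:within}\\
\bW_{J1}\bW_{J2}^\top&=\bW_{J1}^*\bW_{J2}^{*\top}.\label{eq:between}
\end{align}
Given the equalities in items 1 and 2, equation \eqref{eq:between} holds
because $\bT_1\bT_2^\top=\bI$, and \eqref{eq:within} reads
\[
\bW_{Jk}\bW_{Jk}^\top+\bW_{Ik}\bW_{Ik}^\top
=\bW_{Jk}\bT_k\bT_k^\top\bW_{Jk}^\top+\bW_{Ik}^*\bW_{Ik}^{*\top},
\]
which is item~3. This proves sufficiency. Since
$\bW_{Ik}^*\bW_{Ik}^{*\top}\succeq0$, item~3 implies the inequality in
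item~2. For necessity it therefore remains to derive the equalities in
items 1 and 2 from \eqref{eq:within} and \eqref{eq:between}.

Choose an invertible $\bE_k$ such that $\bE_k\bW_k$ is in reduced row
echelon form. Let $\bL_k$ consist of the first $r_J$ rows of $\bE_k$, and
let $\bv_k^\top$ be its last row, scaled to unit length. The rank
assumptions in \eqref{eq:model} give $\bL_k\bW_{Jk}=\bI$ and
$\bv_k^\top\bW_k=\bzero$. Define the $r_J\times r_J^*$ matrices
$\bT_k=\bL_k\bW_{Jk}^*$. Applying $\bv_k^\top(\,\cdot\,)\bv_k$ to
\eqref{eq:within} and $\bL_1(\,\cdot\,)\bL_2^\top$ to \eqref{eq:between}
gives
\begin{equation}\label{eq:key}
\sigma_k^2=\|\bW_k^{*\top}\bv_k\|^2+\sigma_k^{*2},
\qquad
\bI_{r_J}=\bT_1\bT_2^\top .
\end{equation}
Thus $\sigma_k^2\ge\sigma_k^{*2}$ and $r_J\le r_J^*$, and exchanging
$\Phi$ with $\Phi^*$ shows that both are equalities. So item~1 holds, and
$\bT_1$ is square with inverse $\bT_2^\top$. Finally, multiplying
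\eqref{eq:between} only by $\bL_2^\top$ on the right, or only by $\bL_1$
on the left, gives
\[
\bW_{J1}=\bW_{J1}^*\bT_2^\top,\qquad
\bW_{J2}^\top=\bT_1\bW_{J2}^{*\top},
\]
that is, $\bW_{J1}^*=\bW_{J1}\bT_1$ and $\bW_{J2}^*=\bW_{J2}\bT_2$.
\end{proof}

\end{document}
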